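# Temporal difference learning with kernels in the American limit: pricing without exercising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barty, Roy and Strugarek price a Bermudan option by a temporal difference algorithm which adds a kernel at each sampled state. Their analysis rests on a contraction that disappears when the exercise dates become dense. We ask what the algorithm does in this American limit, when the number of samples per date stays fixed.

We first prove an error bound for an arbitrary Markov chain whose constants do not depend on the discount factor. The solution need not belong to the space spanned by the kernels. For Lipschitz dynamics, possibly degenerate or with jumps, it follows that Gaussian kernels acting on both date and state learn the price and the hedging martingale at a rate independent of the number of dates.

The same iterates fail to exercise the option. For the Black-Scholes put in any dimension, the probability that the estimated exercise region is empty tends to one. The algorithm thus quotes nearly the American price, while its own policy earns the European one. A similar failure occurs without noise for the classical finite basis method. A modified exercise rule is nearly optimal, uniformly in the number of dates.

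**Keywords:** TD Learning, Optimal Stopping, Kernel Approximation, Obstacle Problem

## 1. Introduction

An option with $N$ exercise dates is valued by solving a Bellman equation for its continuation value $Q$. It is exercised as soon as $Q$ does not exceed the payoff $g$. Temporal difference (TD) methods estimate $Q$ from simulated transitions and apply the same *greedy* rule to the estimate. [Tsitsiklis and Van Roy, 1999] work in the span of a finite basis. [Barty et al., 2005] replace the basis by kernels of decreasing width, and treat a Bermudan put with $N$ fixed. What becomes of their algorithm when $N\to\infty$?

The standard guarantees give no answer. If $\alpha$ is the discount factor between two dates, then $1-\alpha$ is of order $1/N$. Tsitsiklis and Van Roy bound the squared error of their limit by $(1-\alpha^2)^{-1}$ times the squared distance from $Q$ to the span of the basis. The finite time bounds of [Bhandari et al., 2018] require on the order of $(1-\alpha)^{-2}$ transitions to approach that limit. Experiments also indicate that value function schemes deteriorate as dates are added [Stentoft, 2014]. Bounds which survive a vanishing time step are known for the linear problem of policy evaluation: see [Kobeissi and Bach, 2022] and, under ellipticity, [Mou and Zhu, 2024] and [Mou, 2025].

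We find that the value and the policy behave in opposite ways. For the value, the approximation factor becomes an absolute constant once approximation is measured by the residual of the obstacle problem, and $O(N)$ transitions suffice for any given accuracy. The greedy policy loses the whole early exercise premium. Both facts come from the maximum in the Bellman equation, which acts as a stiff penalty pushing the estimate above the payoff. To our knowledge, neither has been proved before.

Several tools are borrowed. The link between linear TD learning and Dirichlet forms is due to [Ollivier, 2018] and [Liu and Olshevsky, 2021]. The treatment of the obstacle is modelled on the Galerkin estimate of [Falk, 1974]. Supersolutions are the approximants of [de Farias and Van Roy, 2003], and we smooth them by shaking the coefficients as in [Krylov, 2000]. Nested Gaussian spaces were used for online regression by [Hu, 2011].

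Section 2 proves the general error bound. Section 3 derives rates which are uniform in $N$. Section 4 establishes the failure of greedy exercise, first for a finite basis and then for the kernel algorithm.

## 2. Stopping with kernels

Let $S$ be a Borel subset of a separable metric space $\bar S$. It is split into a Borel set $S_0$ and a possibly empty set $\partial$ of terminal states. Let $\Pi$ be a transition kernel from $S_0$ to $S$, let $g:S\to[0,1]$ be the payoff, and let $\alpha\in(0,1)$ and $\delta=1-\alpha$. All functions are bounded and measurable. For a function $q$ on $S_0$, put

$$\hat q=\max(q,g)\ \text{ on } S_0,\qquad \hat q=g\ \text{ on }\partial,\qquad Hq=\alpha\Pi\hat q .$$

The operator $H$ is monotone, convex, and a contraction in the uniform norm. Its fixed point $Q$ is the continuation value, and $V=\hat Q$ is the value. We have $0\le Q\le V\le1$.

**Assumption 2.1.** The sampling law $\pi$ is a probability on $S_0$ such that $\pi\Pi(A)\le\pi(A)$ for every Borel set $A\subset S_0$.

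This covers invariant laws, and also the law of the state at a uniformly chosen date before maturity. Put $\theta=\pi\Pi(\partial)$. Let $\xi\sim\pi$ and $w\sim\Pi(\xi,\cdot)$, and write $D_q=\alpha\hat q(w)-q(\xi)$ for the temporal difference. The algorithm of [Barty et al., 2005], applied to $H$, reads as follows.

**Algorithm 2.2.** Step $-1$: set $q_0=0$.

Step $k\ge0$:

- Draw a copy $(\xi_{k+1},w_{k+1})$ of $(\xi,w)$, independent of the past.
- Set
$$q_{k+1}=q_k+\gamma_k\big(\alpha\hat q_k(w_{k+1})-q_k(\xi_{k+1})\big)K_k(\xi_{k+1},\cdot).$$

We write $\mathbb E^k$ for the expectation given the first $k$ draws. An error $u$, vanishing on $\partial$, is measured by its *energy*

$$\mathcal E(u)=\delta^{-1}\langle u,u-\alpha\Pi u\rangle_\pi .$$

Assumption 2.1 gives $\mathbb E\,u(w)^2\le\|u\|_\pi^2$, so that $\mathcal E(u)\ge\|u\|^2_\pi$. In particular the quadratic form $\mathcal E$ is nonnegative, and $\mathcal E(u+u')\le2\mathcal E(u)+2\mathcal E(u')$. Moreover,

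$$2\delta\,\mathcal E(u)=\mathbb E\big(\alpha u(w)-u(\xi)\big)^2+\mathbb E\big[u(\xi)^2-\alpha^2u(w)^2\big].\tag{2.1}$$

A candidate approximation $f$ of $Q$ is measured by its *defect*

$$\Gamma(f)=\pi\Big(R^+(f-g)^++(R^-)^2+\delta R^2\Big),\qquad R=\frac{f-Hf}{\delta}.$$

**Remark 2.3** (Penalization)**.** When $\partial$ is empty,
$$R=\delta^{-1}(f-\alpha\Pi f)-\alpha\delta^{-1}\Pi(g-f)^+ .$$
This is the residual of an obstacle problem with a penalty of order $1/\delta$. The first two terms of $\Gamma$ measure the failure of the conditions $R\,(f-g)^+=0$ and $R\ge0$.

The following inequality replaces the contraction property.

**Lemma 2.4.** *For all $q$ and $f$,*
$$2\langle q-f,Hq-q\rangle_\pi+\tfrac12\mathbb E(D_q-D_f)^2+\tfrac\delta2\,\mathcal E(\hat q-\hat f)\le2\delta\,\Gamma(f).\tag{2.2}$$
*Furthermore, $\mathbb E D_Q^2\le2\delta+\theta$.*

*Proof.* Put $u=\hat q-\hat f$ and write $q-f=u+p$ on $S_0$. Since $u$ lies between $0$ and $q-f$, we have $up\ge0$. The variable $D=D_q-D_f$ equals $\alpha u(w)-(u+p)(\xi)$. Hence

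$$2(u+p)(\xi)\,D=\alpha^2u(w)^2-(u+p)(\xi)^2-D^2\le\alpha^2u(w)^2-u(\xi)^2-p(\xi)^2-D^2 .$$

Since $\hat q\ge g$, we also have $-u\le(f-g)^+$. Young's inequality then gives

$$-2\delta R\,(u+p)\le2\delta R^+(f-g)^++2\delta(R^-)^2+\tfrac\delta2u^2+2\delta^2R^2+\tfrac12p^2 .$$

Let $\beta=\mathbb E[u(\xi)^2-\alpha^2u(w)^2]$, so that $\beta\ge\delta\|u\|_\pi^2$. Add the two inequalities and take expectations, using $(Hq-q)(\xi)=\mathbb E[D\mid\xi]-\delta R(\xi)$:

$$2\langle q-f,Hq-q\rangle_\pi+\tfrac12\mathbb ED^2\le2\delta\Gamma(f)-\tfrac12\big(\beta+\|p\|_\pi^2+\mathbb ED^2\big).$$

By (2.1), $2\delta\mathcal E(u)=\mathbb E(D+p(\xi))^2+\beta\le2(\beta+\|p\|_\pi^2+\mathbb ED^2)$. This proves (2.2).

Since $\mathbb E[\alpha V(w)\mid\xi]=Q(\xi)$, we have
$$\mathbb ED_Q^2=\mathbb E(1-\alpha V(w))^2-\|1-Q\|_\pi^2 .$$
Now $(1-\alpha V)^2\le(1-V)^2+2\delta$, and $\mathbb E(1-V(w))^2\le\|1-V\|_\pi^2+\theta\le\|1-Q\|_\pi^2+\theta$. □

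**Theorem 2.5.** *Suppose that:*

*(i) the $K_k$ are continuous positive semidefinite kernels on $\bar S$, with $K_k(z,z)\le1$;*

*(ii) there are numbers $\varepsilon_k>0$ such that $K_{k+1}/\varepsilon_{k+1}-K_k/\varepsilon_k$ is positive semidefinite;*

*(iii) $0<\gamma_k\le1/6$.*

*Let $(\mathcal H_k,\|\cdot\|_k)$ be the reproducing kernel Hilbert space of $K_k/\varepsilon_k$. Then, for every $f\in\mathcal H_k$,*

$$\mathbb E\|q_{k+1}-f\|_{k+1}^2\le\mathbb E\|q_k-f\|_k^2+\delta\gamma_k\varepsilon_k\Big(4\Gamma(f)+3\gamma_k\big(2+\tfrac\theta\delta\big)-\tfrac14\mathbb E\,\mathcal E(\hat q_k-V)\Big).\tag{2.3}$$

*Proof.* By (ii) and the inclusion theorem of [Aronszajn, 1950], $\mathcal H_k\subset\mathcal H_{k+1}$ and $\|\cdot\|_{k+1}\le\|\cdot\|_k$. Thus $q=q_k$ belongs to $\mathcal H_k$. Treating $q$ as fixed on the right-hand side, the reproducing property gives

$$\mathbb E^k\|q_{k+1}-f\|_k^2\le\|q-f\|_k^2+\gamma_k\varepsilon_k\Big[2\langle q-f,Hq-q\rangle_\pi+\gamma_k\mathbb ED_q^2\Big].$$

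By (iii),
$$\gamma_kD_q^2\le\tfrac12(D_q-D_f)^2+\tfrac12(D_Q-D_f)^2+3\gamma_kD_Q^2 .$$
Apply Lemma 2.4 to the pairs $(q,f)$ and $(Q,f)$. The bracket is then at most

$$4\delta\Gamma(f)+3\gamma_k(2\delta+\theta)-\tfrac\delta2\big(\mathcal E(\hat q-\hat f)+\mathcal E(V-\hat f)\big).$$

The sum of the two energies is at least $\frac12\mathcal E(\hat q-V)$. □

**Remark 2.6** (Finite bases)**.** Let $\mathcal L$ be a finite dimensional space of functions. The limit studied in [Tsitsiklis and Van Roy, 1999] is the element $q^*\in\mathcal L$ such that $Hq^*-q^*$ is $\pi$-orthogonal to $\mathcal L$. Applying (2.2) to $(q^*,f)$ and $(Q,f)$ yields

$$\|\hat q^*-V\|_\pi^2\le\mathcal E(\hat q^*-V)\le16\inf_{f\in\mathcal L}\Gamma(f).\tag{2.4}$$

This bound and theirs use different measures of approximation. The advantage of (2.4) is that its right-hand side can remain small as $\alpha\to1$, as the next sections show.

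## 3. Perturbed coefficient analysis

Fix a rate $\rho>0$. The dates are $t_j=j/N$ for $0\le j\le N$, and $\alpha=e^{-\rho/N}$. Thus $1-e^{-\rho}\le N\delta\le\rho$. The underlying process starts at a deterministic point and satisfies
$$X_{j+1}=X_j+F_{j+1}(X_j),$$
where the $F_j$ are independent copies of a random map $F:\mathbb R^d\to\mathbb R^d$, which may depend on $N$.

**Assumption 3.1.** There is a constant $L$ such that:

(i) for all $x,x'\in\mathbb R^d$,
$$|\mathbb EF(x)|\le\tfrac LN,\qquad\mathbb E|F(x)|^2\le\tfrac LN,$$
$$|\mathbb EF(x)-\mathbb EF(x')|\le\tfrac LN|x-x'|,\qquad\mathbb E|F(x)-F(x')|^2\le\tfrac LN|x-x'|^2;$$

(ii) $X_0$ belongs to a Borel set $O\subset[0,1]^d$ which the chain cannot leave;

(iii) $g:\mathbb R^d\to[0,1]$ is $L$-Lipschitz, and $g(x)-\alpha\mathbb Eg(x+F(x))\le L/N$ on $O$.

Condition (i) holds for the increments of a diffusion with bounded Lipschitz coefficients and for its Euler scheme. It also allows jumps, and it requires no ellipticity. Basket puts are treated in Section 4.2.

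We include the date in the state and put $Z_j=(t_j,X_j)$. Then
$$S=\{t_0,\dots,t_N\}\times O,\qquad\partial=\{1\}\times O,\qquad\bar S=\mathbb R^{d+1}.$$
The law $\pi=\frac1N\sum_{j<N}\operatorname{Law}(Z_j)$ satisfies Assumption 2.1, with $\theta=1/N$. We use the kernels

$$K_h\big((t,x),(t',x')\big)=\exp\Big(-\frac{(t-t')^2}{4h^4}-\frac{|x-x'|^2}{4h^2}\Big).$$

Let $G_h$ be the centered Gaussian density with standard deviation $h^2$ in time and $h$ in each space coordinate. For $\varepsilon_h=c_dh^{d+2}$ with a suitable constant $c_d$, we have $K_h(z,z')/\varepsilon_h=(G_h*G_h)(z-z')$. The associated space consists of the functions $G_h*\varphi$ with $\varphi\in L^2(\mathbb R^{d+1})$, normed by $\|\varphi\|_{L^2}$. The Fourier transform of $G_h*G_h$ increases as $h$ decreases. Hence Theorem 2.5(ii) holds for nonincreasing bandwidths.

In this section, $C$ and $c$ denote positive constants depending only on $d$, $L$ and $\rho$. Our task is to find a smooth function with small defect.

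**Lemma 3.2.** *Let $0<\eta\le\eta_0$. Suppose that $0\le f-Q\le\eta$ and $f-Hf\ge-\eta/N$ on $S_0$. Then $\Gamma(f)\le C\eta\log(2+1/\eta)$, where $C$ may also depend on $\eta_0$.*

*Proof.* Put $r=f-Hf$, $U=\hat f-V\in[0,\eta]$ and $Y=V-g\in[0,1]$. A subscript $j$ denotes evaluation at $Z_j$, and sums run over $j<N$.

Since $r=(f-Q)-\alpha\Pi U$, we have $|r|\le\eta$. Since $r\le\hat f-\alpha\Pi\hat f$, telescoping gives $\mathbb E\sum r_j\le(1+\rho)(1+\eta)$. As $r^-\le\eta/N$, it follows that $\mathbb E\sum|r_j|\le C$. Together with $(f-g)^+\le Y+\eta$, these bounds give

$$\Gamma(f)\le C\eta+C\int_0^1\mathbb E\sum r_j^+\mathbf 1_{\{Y_j>b\}}\,db .\tag{3.1}$$

Fix $b\in(0,1)$. Let $\sigma_1$ be the first date with $Y>b$, let $\tau_1$ be the next date with $Y=0$, let $\sigma_2$ be the next date with $Y>b$, and so on. Let $\nu$ be the number of these excursions. Each ends by date $N$, because $Y_N=0$.

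For $\sigma_l\le j<\tau_l$ we have $f_j\ge Q_j=V_j>g_j$, and therefore $r_j=(U-\alpha\Pi U)_j$. Whether $j$ lies in an excursion is known at date $j$. Telescoping over each excursion thus gives

$$\mathbb E\sum r_j^+\mathbf 1_{\{Y_j>b\}}\le\eta\,(\mathbb E\nu+\rho+1).$$

By Assumption 3.1(iii), $\alpha\Pi Y=Q-\alpha\Pi g\le Y+L/N$. Hence $\Pi Y\le Y+(L+\rho)/N$. The increments of $Y$ over the intervals $[\tau_l,\sigma_{l+1}\wedge N]$ add up to at least $b(\nu-1)$, so that $\mathbb E\nu\le1+(L+\rho)/b$.

The integrand in (3.1) is therefore at most $C\min(1,\eta/b)$, which gives the result. □

**Lemma 3.3.** *For every $N$ and every $h\in(0,1]$, there is a function $f_h=G_h*\varphi$ such that $\|\varphi\|_{L^2}\le C$ and $\Gamma(f_h)\le Ch\log^2(e/h)$.*

*Proof.* Call $\phi$ a supersolution if $\phi\ge H\phi$ on $S_0$. Iterating $H$ shows that supersolutions dominate $Q$. By convexity of $H$, mixtures of supersolutions are supersolutions.

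*Shaking.* Let $a=h\log(e/h)\le1$. Define functions on $\mathbb R^d$ by $V^a_0=g$ and

$$Q^a_m(x)=\alpha\sup_{|v|\le a}\mathbb E\,V^a_{m-1}\big(x+F(x+v)\big),\qquad V^a_m=\max(g,Q^a_m).$$

By induction they are Lipschitz, with values in $[0,1]$. The same recursion with $a=0$ gives $Q(t_j,\cdot)=Q^0_{N-j}$.

For $|v|\le a$, Assumption 3.1(i) implies

$$\mathbb E|x'+F(x'+v)-x-F(x)|^2+a^2\le(1+5L/N)\,(|x'-x|^2+a^2).$$

Induction and Jensen's inequality then give

$$Q^a_m(x')-Q^0_m(x)\le L(1+5L/N)^{m/2}(|x'-x|^2+a^2)^{1/2},\tag{3.2}$$

together with the same bound for $V^a_m(x')-V^0_m(x)$.

Let $0\le l\le2Na^2$ be an integer. From any starting point, and for any stopping time $\tau\le l$, we have $\mathbb E|X_\tau-X_0|\le Ll/N+\sqrt{Ll/N}\le Ca$. The recursion is nonexpansive in the uniform norm, so

$$Q^0_{m+l}-Q^0_m\le\sup(V^0_l-g)\le Ca .\tag{3.3}$$

For such $l$ and for $|v|\le a$, put
$$\phi_{l,v}(t_j,x)=Q^a_{N-j+l}(x-v)+La .$$
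Since $g(x)\le g(x-v)+La$, we have $\hat\phi_{l,v}(t_j,x)\le V^a_{N-j+l}(x-v)+La$ for every $j\le N$, including $j=N$. Writing $F(x)=F((x-v)+v)$ now shows that $\phi_{l,v}$ is a supersolution. By (3.2) and (3.3), $\phi_{l,v}\le Q+Ca$.

*Mollifying.* Define on $\mathbb R^{d+1}$
$$\Phi(t,x)=Q^a_{m(t)}(x)+La,\qquad m(t)=\max\big(1,\lfloor N(1+a^2-t)\rfloor\big).$$
If $|s|\le a^2$ and $|v|\le a$, then $\Phi(\cdot-(s,v))$ coincides on $S_0$ with $\phi_{l,v}$, where $l=\lfloor N(a^2+s)\rfloor$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ near the origin and supported in $\{|s|\le1,|v|\le1\}$. Put $\chi(s,v)=\chi_0(s/a^2,v/a)$ and $T=(1-\chi)G_h$. The $L^1$ norms of $T$ and of its derivatives up to order two are at most $Ch^{-4}e^{-c\log^2(e/h)}\le Ch$.

On $S_0$, the function
$$f^0=(\chi G_h)*\Phi+\int T$$
is a mixture of the $\phi_{l,v}$ and of the constant $1$. It is therefore a supersolution, with $0\le f^0-Q\le Ca$.

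Let $\Lambda=[-1,2]^{d+1}$ and $\varphi=\mathbf 1_\Lambda(\Phi+Ah)$, where $A$ is a constant. On the cube $[0,1]^{d+1}$,

$$f_h=G_h*\varphi=f^0+\psi,\qquad\psi=Ah\,G_h*\mathbf 1_\Lambda+T*(\mathbf 1_\Lambda\Phi-1).$$

On this cube, and uniformly in $h\le1$, the function $G_h*\mathbf 1_\Lambda$ is at least $c$ and has bounded derivatives up to order two. We can thus fix $A$ so that $\psi\ge0$ and $\|\psi\|_{C^2}\le Ch$ there. Then $\hat f_h\le\hat f^0+\psi$ on $S$, and Taylor's formula gives

$$f_h-Hf_h\ge\psi-\alpha\Pi\psi\ge-Ch/N .$$

Lemma 3.2 applies with $\eta=Ca$. □

We now group the iterations into blocks of length $N$, so that a block uses as many transitions as one path. In block $i\ge1$, that is, for $(i-1)N\le k<iN$, we use the kernel $K_{h_i}$ and the stepsize $\gamma_k$ given by

$$h_i=i^{-1/(d+4)},\qquad\gamma_k=h_i/6 .\tag{3.4}$$

The output $q^{(n)}$ is the iterate $q_\kappa$, where $\kappa$ is drawn independently and uniformly from the indices of blocks $n,\dots,2n-1$.

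**Theorem 3.4.** *Under Assumption 3.1, for all $N\ge1$ and $n\ge1$,*
$$\mathbb E\,\mathcal E(\hat q^{(n)}-V)\le C\,n^{-1/(d+4)}\log^4(n+1).$$
*Moreover, $\mathbb E\|q_k\|_k^2\le C\log^4(n+1)$ for all $k\le nN$.*

*Proof.* Let $A_k=(\mathbb E\|q_k\|_k^2)^{1/2}$, $k_0=(n-1)N$ and $f=f_{h_n}$. In blocks $n,\dots,2n-1$, the weight $\delta\gamma_k\varepsilon_k$ lies between two constant multiples of $h_n^{d+3}/N=1/(nNh_n)$. Summing (2.3) and using Lemma 3.3, we obtain for $k_0\le k\le k_0+nN$

$$\mathbb E\|q_k-f\|_k^2+\frac c{nNh_n}\sum_{l=k_0}^{k-1}\mathbb E\,\mathcal E(\hat q_l-V)\le(A_{k_0}+C)^2+C\log^2(n+1).\tag{3.5}$$

Hence $A_k\le A_{k_0}+C\log(n+1)$. Starting from $A_0=0$ and taking $n=1,2,4,\dots$ proves the second claim. The first then follows from (3.5) with $k=k_0+nN$. □

The energy controls the quantities of financial interest. For $v=\hat q$, define the hedging martingale
$$M^v_j=\sum_{l<j}\alpha^{l+1}\big(v(Z_{l+1})-\Pi v(Z_l)\big).$$
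For $\eta>0$, define a randomized exercise date $\tau_\eta$ as follows. At each date $j<N$ with $v(Z_j)\le g(Z_j)+\eta$, stop with probability $\lambda=\min(1,1/(N\eta))$. If this never leads to stopping, stop at $N$. Stopping at a bounded intensity is a classical device [Krylov, 1980].

**Proposition 3.5.** *Under Assumption 3.1, let $v=\hat q$ be fixed and write $\mathcal E=\mathcal E(v-V)$. Then*
$$\big(v(Z_0)-V(Z_0)\big)^2+\mathbb E\big(M_N^v-M_N^V\big)^2\le2\rho\,\mathcal E,$$
$$V(Z_0)-\mathbb E\big[\alpha^{\tau_\eta}g(Z_{\tau_\eta})\big]\le(L+2)\big(\eta+\mathcal E/\eta^2\big).$$

*Proof.* Let $u_j=(v-V)(Z_j)$, so that $u_N=0$. By (2.1),
$$u_0^2+\sum_{j<N}\mathbb E(\alpha u_{j+1}-u_j)^2\le2N\delta\,\mathcal E .$$
The $j$-th summand dominates the expected conditional variance of $\alpha u_{j+1}$ given $Z_j$. This proves the first bound.

With $\tau=\tau_\eta$, the loss equals
$$\mathbb E\big[\alpha^\tau(V-g)(Z_\tau)\big]+\mathbb E\sum_{j<\tau}\alpha^j(V-Q)(Z_j).$$
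If $\tau=j<N$, then $(V-g)(Z_j)\le\eta+|u_j|\le2\eta+u_j^2/\eta$. Given the path, this event has probability at most $\lambda$. Since $\sum_j\mathbb Eu_j^2\le N\mathcal E$, the first term is at most $2\eta+\mathcal E/\eta^2$.

For the second term, Assumption 3.1(iii) gives $V-Q\le(L/N)\mathbf 1_{\{V=g\}}$. At a date $j<\tau$ where $V=g$, either $|u_j|>\eta$ or an attempt to stop has failed. The expected numbers of such dates are at most $N\mathcal E/\eta^2$ and $1/\lambda-1\le N\eta$ respectively. □

By Doob's inequality, the dual upper bound of [Rogers, 2002] and [Haugh and Kogan, 2004] built from $M^v$ exceeds the price by at most $2\sqrt{2\rho\mathcal E}$. For $v=\hat q^{(n)}$ and $\eta=n^{-1/(3d+12)}$, the expected loss of $\tau_\eta$ is at most $C\eta\log^4(n+1)$. None of these bounds depends on $N$.

**Remark 3.6** (Smoothing across dates is necessary)**.** Suppose that the kernels vanish between distinct dates, so that one function is kept per date. Take $d=1$, $N\ge2$, $X_0=0$, $F(x)=\min(1,(1-x)^+)/N$ and $g(x)=\min(1,(x-\frac12)^+)$. The price is at least $e^{-\rho}(\frac12-\frac1e)$, but the payoff is zero up to date $\lfloor N/2\rfloor$.

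Let $J_k\le\lfloor N/2\rfloor$ be maximal such that $q_k$ vanishes at all dates $j<J_k$. It can decrease only by one, and only when date $J_k-1$ is drawn. Hence $\mathbb P(\hat q_k(Z_0)\ne0)\le k/(N\lfloor N/2\rfloor)$. Algorithm 2.2 then needs at least on the order of $N^2$ transitions, whatever the stepsizes.

## 4. Applications

The greedy rule of $q$ stops on first entering $\{q\le g\}$. We give two examples in which the value is accurate and this rule fails.

**4.1. Infinite horizon problem.** Consider Brownian motion on the two dimensional torus, with angular coordinates $(x_1,x_2)$, observed at the times $j/N$. There is no maturity, $\alpha=e^{-\rho/N}$, and $\pi$ is uniform. The payoff is

$$g=g_1+g_2,\qquad g_i=\tfrac12e^{\cos x_i-1}.$$

Let $q_{M,N}$ be the limit of Remark 2.6 for the trigonometric polynomials of degree at most $M\ge2$ in each variable. It involves no sampling error.

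**Proposition 4.1.** *There is a constant $C$, depending only on $\rho$, such that*
$$\mathcal E(\hat q_{M,N}-V)\le C\big(M^{-1}\log M+N^{-1/2}\big).$$
*However, for each $M$, the expected reward of the greedy rule of $q_{M,N}$, started from $\pi$, tends to $0$ as $N\to\infty$, although $V\ge e^{-2}$.*

*Proof.* By translation invariance, $Q$ and $V$ are Lipschitz with the constant of $g$. Let $J$ be the product Fejér kernel of degree $M$. Convolution with $J$ changes each of $g$, $Q$ and $V$ by at most some $\omega\le CM^{-1}\log M$. Since $g$ is smooth, $W=V-Q$ satisfies $0\le W\le(g-\alpha\Pi g)^+\le C\delta$.

Take $f=J*Q+\omega$. Then $f\le\hat f\le J*V+\omega=f+J*W$, and $\alpha\Pi(J*V+\omega)=f-\delta\omega$. Therefore
$$0\le f-Hf\le\delta\omega+\Pi(J*W),$$
and in particular $0\le R\le C$. The Lipschitz function $V-g$ vanishes where $W>0$, so by symmetry

$$\langle\Pi(J*W),V-g\rangle_\pi=\langle W,\Pi(J*(V-g))\rangle_\pi\le C\delta(\omega+N^{-1/2}).$$

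As $(f-g)^+\le V-g+2\omega$, we obtain $\Gamma(f)\le C(\omega+N^{-1/2})$. The first claim follows from (2.4).

Now fix $M$. Orthogonality to the constants gives
$$\pi\big((g-q_{M,N})^+\big)=\delta\,\pi(\hat q_{M,N})\to0 .$$
The $q_{M,N}$ are thus bounded in a finite dimensional space. Every subsequence has a further subsequence converging uniformly to a trigonometric polynomial $q\ge g$.

We claim that $\{q=g\}$ is finite. Otherwise this compact real analytic set contains an analytic arc, on which we may suppose that $x_1$ is not constant. On this arc $q=g$ and $\nabla q=\nabla g$, that is, $\partial_iq=-g_i\sin x_i$. Hence

$$\Theta=q\sin x_1\sin x_2+\partial_1q\,\sin x_2+\partial_2q\,\sin x_1$$

vanishes on the arc. As a Laurent polynomial in $\zeta_1=e^{\mathrm ix_1}$ and $\zeta_2=e^{\mathrm ix_2}$, it is nonzero, because the lexicographically highest monomial of its first term cannot cancel. Along the arc, $\zeta_2$ is therefore algebraic over $\mathbb C(\zeta_1)$, and so is $g_1=-\partial_1q/\sin x_1$. This is impossible, since $\exp((\zeta+1/\zeta)/2)$ is not an algebraic function.

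Along the subsequence, $\{q_{M,N}\le g\}$ eventually lies in any given neighborhood of the finite set $\{q=g\}$. The greedy reward is then at most $\mathbb Ee^{-\rho\tau}$, where $\tau$ is the Brownian hitting time of that neighborhood. Planar Brownian motion does not hit points, so this bound tends to $0$ as the neighborhood shrinks. □

**4.2. Option pricing.** For the kernel algorithm the failure is stronger, and it occurs already for the one dimensional put of [Barty et al., 2005].

Let $P^1,\dots,P^d$ be risk-neutral Black-Scholes prices, with interest rate $\rho$, volatilities $\sigma_i$ and nonsingular covariance. The payoff is the basket put $g=(1-\sum_i\mu_iP^i)^+$, with all $\mu_i>0$. In the coordinates $X^i=P^i/(1+P^i)$ we have $O=(0,1)^d$ and

$$dX^i=X^i(1-X^i)\big((\rho-\sigma_i^2X^i)\,dt+\sigma_i\,dW^i\big).$$

Extended by zero outside $[0,1]$, these coefficients are bounded and Lipschitz. The payoff is Lipschitz in $X$, because $P^i\le1/\mu_i$ wherever $g>0$. We extend it to a Lipschitz function from $\mathbb R^d$ to $[0,1]$. Jensen's inequality gives $g-\alpha\Pi g\le\delta$. Assumption 3.1 therefore holds with $L$ independent of $N$, and the results of Section 3 apply.

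**Theorem 4.2.** *In this model, run Algorithm 2.2 with the schedule (3.4). For every $n\ge1$,*
$$\lim_{N\to\infty}\mathbb P\big(q^{(n)}>g\ \text{ everywhere on }[0,1]^{d+1}\big)=1 .$$
*In particular, the expected reward of the greedy rule of $q^{(n)}$ converges to the European price.*

The proof shows that the minimum of $q_k-g$ is pushed up to zero by the penalty, and is then prevented from staying there by the noise.

*Proof.* It suffices to treat a single block, with $\kappa$ uniform among its $N$ indices. Sums over $k$ run over this block, whose kernel, stepsize and norm are written $K$, $\gamma$ and $\|\cdot\|$. Constants may depend on the block and on the model, but not on $N$. Put $I=[0,1]^{d+1}$ and

$$m_k=\min_I(q_k-g),\qquad b_k=\pi\Pi\big(\mathbf 1_{S_0}(g-q_k)^+\big).$$

We have $K\ge c>0$ on $I\times I$, and $\|q\|_{C^2}\le C\|q\|$. By Theorem 3.4, $\mathbb E\|q_k\|^2\le C$ in the block, and $\mathbb E\|q_k\|_\infty\le C$ also holds for the iterate produced by its last update.

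*Step 1: the total drift is bounded.* Write

$$Hq_k-q_k=\alpha\Pi\big(\mathbf 1_{S_0}(g-q_k)^+\big)+\Big[\alpha\Pi q_k-q_k+\alpha\Pi\big(\mathbf 1_\partial(g-q_k)\big)\Big].$$

By Taylor's formula and $\theta=1/N$, the bracket has $L^1(\pi)$ norm at most $C(1+\|q_k\|)/N$. Consequently,
$$\mathbb E\big[q_{k+1}(Z_0)-q_k(Z_0)\big]=\gamma\,\mathbb E\langle Hq_k-q_k,K(\cdot,Z_0)\rangle_\pi\ge c\,\mathbb Eb_k-C/N .$$
Summing over the block gives

$$\sum_k\mathbb Eb_k\le C,\qquad\sum_k\mathbb E\|Hq_k-q_k\|_{L^1(\pi)}\le C .\tag{4.1}$$

*Step 2: most iterates are nearly above the payoff, and their noise does not vanish.* Fix $B\ge1$ and $\eta\in(0,\frac12]$, and let
$$\Omega_k=\{\|q_k\|\le B,\ b_k\le N^{-3/4}\}.$$
By Markov's inequality and (4.1), $\mathbb P(\Omega_\kappa^c)\le CB^{-2}+CN^{-1/4}$. We claim that for $N$ large enough, on $\Omega_k$,

$$m_k\ge-\eta,\qquad\mathbb E^k|D_k|\ge c_BN^{-1/2}.\tag{4.2}$$

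Here $D_k$ is the temporal difference used at step $k$, and $c_B>0$ does not depend on $\eta$.

Both $\pi$ and the restriction of $\pi\Pi$ to $S_0$ converge weakly to $\pi_\infty=\int_0^1\operatorname{Law}(t,X_t)\,dt$, whose support is $I$. If $\|q_k\|\le B$ and $m_k<-\eta$, then $g-q_k\ge\eta/2$ on a ball centered in $I$ whose radius depends only on $B$ and $\eta$. By compactness of $I$, the masses of all such balls are bounded below for large $N$. This contradicts $b_k\le N^{-3/4}$ and proves the first inequality.

Since $\max_Ig=1$, it follows that on $\Omega_k$ the iterate belongs to
$$\mathcal Q=\{q:\ \|q\|\le B,\ \max_Iq\ge\tfrac12\}.$$
This set is compact in $C^1(I)$, by weak compactness of the ball and the Arzelà-Ascoli theorem. Let $\Sigma(x)$ be the diffusion matrix of $X$ relative to a standard Brownian motion. It is invertible on $O$.

The quantity $\pi_\infty(|\Sigma^{\mathsf T}\nabla_xq|)$ is positive on $\mathcal Q$. Indeed, $q$ is analytic and square integrable on $\mathbb R^{d+1}$, so $\nabla_xq=0$ on $I$ would force $q=0$. By compactness and weak convergence, $\pi(|\Sigma^{\mathsf T}\nabla_xq|)$ is bounded below on $\mathcal Q$ for large $N$.

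The increment $F(x)$ differs from $\Sigma(x)$ times the Brownian increment by $O(1/N)$ in $L^1$. Taylor's formula therefore gives, on $\Omega_k$,

$$\mathbb E^k|D_k|\ge cN^{-1/2}\,\pi\big(|\Sigma^{\mathsf T}\nabla_xq_k|\big)-b_k-CB/N .$$

This proves (4.2).

*Step 3: the minimum spends little time near zero.* We use a discrete form of Tanaka's occupation time argument. Let $z_k$ be the lexicographically first minimizer of $q_k-g$ on $I$, and put
$$\Delta_k=\gamma D_kK(\xi_{k+1},z_k),\qquad\ell_k=m_k+\Delta_k-m_{k+1}.$$
Since $m_k+\Delta_k=(q_{k+1}-g)(z_k)$, we have $\ell_k\ge0$. By (4.1), $\sum_k\mathbb E|\mathbb E^k\Delta_k|\le C$. Telescoping $m_k$ then gives $\sum_k\mathbb E\ell_k\le C$.

Let
$$\phi(y)=\sqrt{y^2+\eta^2},\qquad\Psi(y)=\int_0^y\min(s/\eta,1)\,ds\quad(y\ge0).$$
The function $\phi$ is convex and $1$-Lipschitz on $\mathbb R$, with $\phi''\ge c/\eta$ on $[-2\eta,2\eta]$. Hence

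$$\phi(m_{k+1})\ge\phi(m_k)+\phi'(m_k)\Delta_k+c\,\mathbf 1_{\{|m_k|\le\eta\}}\Psi(|\Delta_k|)-\ell_k .$$

Summing and taking expectations yields
$$\sum_k\mathbb E\big[\mathbf 1_{\{|m_k|\le\eta\}}\Psi(|\Delta_k|)\big]\le C,$$
with $C$ independent of $\eta$. Since $\Psi$ is convex and increasing, Jensen's inequality and (4.2) give $\mathbb E^k\Psi(|\Delta_k|)\ge c'_B/(N\eta)$ on $\Omega_k$, for $N$ large. Therefore
$$\mathbb P\big(\Omega_\kappa\cap\{|m_\kappa|\le\eta\}\big)\le C_B\,\eta .$$

Together with Step 2, this gives
$$\limsup_{N\to\infty}\mathbb P(m_\kappa\le0)\le CB^{-2}+C_B\,\eta .$$
Let $\eta\to0$, and then $B\to\infty$. Finally, when $m_\kappa>0$ the greedy rule waits until maturity, and the payoff is bounded. □

## 5. Conclusion

When its kernels also smooth the date, the algorithm of [Barty et al., 2005] remains accurate in the American limit. For a given accuracy, a fixed number of transitions per date yields the price, the hedging martingale and, with a tolerance, an exercise rule. The usual greedy rule fails: with the same budget and enough dates, it is very unlikely ever to exercise a Black-Scholes put early. An accurate estimated price is thus no evidence that the estimated exercise region is usable.

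We do not claim that the exponent in Theorem 3.4 is optimal, and our guarantees concern a randomly selected iterate rather than the last one. Theorem 4.2 keeps $n$ fixed. How fast $n$ must grow with $N$ for greedy exercise to succeed is left open.
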